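\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\1}{\mathbf 1}

\title{\bf Polynomial-time factor analysis for max-stable distributions with regular dependent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-stable principal component analysis (PCA) reconstructs a max-linear factor model without loss only if the factors can be chosen among the observed variables. We consider models with arbitrary loadings and $p$ hidden factors of unknown dependence. Our regularity assumption is that log-ratios of the latent spectral functions have bounded densities. From $O(p^2/\epsilon^2)$ draws of the spectral measure, and in time linear in the dimension $d$, we construct a max-stable approximation with $O(p^2/\epsilon^2)$ factors whose expected error exceeds the share of the noise by at most $\epsilon$. Misspecification of inverse polynomial size is tolerated. On the same class of models, both max-stable PCA and models with independent factors can need exponentially many components. Suppose in addition that the latent variables are positively dependent and that each factor is singled out, with a given margin, by a bounded number of variables. If the threshold bias is small, a rank-based polynomial-time procedure then recovers $p$, and estimates the loadings up to column scaling, from a number of extremes logarithmic in $d$. Under regularity alone, reaching inverse polynomial accuracy with $p^{2-c}$ factors is NP-hard for every $c\in(0,1)$.
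\end{abstract}

\section{Introduction}

A standard way to summarize a high-dimensional random vector is to write it as a function of a few latent factors. For centered Gaussian vectors this task is settled by principal component analysis (PCA). If
\[
X\overset{d}{=}A\cdot Z
\]
for a $d\times p$ matrix $A$ and a $p$-variate Gaussian vector $Z$, then an eigendecomposition yields a lossless representation in $p$ dimensions. The matrix $A$ may be arbitrary, the factors may be correlated, and none of them has to be observed. This article asks how much of that statement survives for extremes.

Several versions of PCA for extremes look for a linear subspace that carries most of the spectral measure, see \cite{CT,DS} and the survey \cite{CSW}. Reinbott and Jan{\ss}en \cite{RJ} introduced a version that stays within the class of max-stable distributions. It replaces sums by maxima and approximates $X$ by $B\diamond W\diamond X$, where $\diamond$ is the max-linear matrix product. The counterpart of the Gaussian representation is then what they call a generalized max-linear factor model,
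\begin{equation}\label{eq:intro}
X\overset{d}{=}A\diamond Z,
\end{equation}
where the components of the max-stable vector $Z$ may be dependent. By \cite[Theorem 1]{RJ}, however, their method is lossless with $p$ components only if $p$ of the observed variables generate all the others. They give a model with three factors and five variables that admits no lossless reduction at all. Moreover, their fit is a local solution of a nonconvex problem. Fitting \eqref{eq:intro} directly does not remove the computational difficulty, since exact max-linear matrix factorization is NP-hard for each fixed $p\ge7$ \cite{Shitov}.

The other estimators for extremal factor models that we know of restrict either the factors or the loadings. With independent factors the spectral measure has $p$ atoms, which can be found by M-estimation or clustering \cite{EKS,JW,ADS}. Boulin and B\"ucher \cite{BB1} obtain guarantees in high dimensions when the factors are independent and each has a \emph{pure variable}, that is, a variable that loads on this factor alone. In \cite{BB2} they allow dependent factors in a sum-linear model, again with pure variables.

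We need neither independence nor pure variables. We assume instead that the latent vector is \emph{regular}: the log-ratio of any two of its spectral functions has a bounded density. This is a condition on bivariate margins, and it holds for logistic, H\"usler--Reiss and independent vectors. We also allow heavy-tailed noise. There are two main results.

Theorem~\ref{thm:main} holds for every loading matrix and every regular latent vector. From $2q$ draws of the spectral measure it constructs, in $O(q^2d)$ operations, a max-stable approximation with $q$ factors. The expected error per variable is at most the share of the noise plus $O(p/\sqrt q)$, and misspecification enters with a factor that is polynomial in $q$. The bound does not depend on $d$. On this class, max-stable PCA and models with independent factors can need exponentially many components (Proposition~\ref{prop:sep}). At inverse polynomial accuracy, a nearly quadratic excess in the number of factors is unavoidable for efficient algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition~\ref{prop:hard}).

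Theorem~\ref{thm:ident} removes this excess under two further assumptions. The latent variables must be positively dependent, and each factor must have a \emph{signature}, a pattern on a few variables that no other factor produces. For generic loadings and the examples considered below, two variables suffice. Sufficiently accurate estimates of low-dimensional margins then yield the number of factors, and the loadings up to column scaling, in time polynomial for signatures of bounded size.

Both results rest on ties: two variables that are driven by the same factor have a fixed ratio. Atoms of ratios were used to estimate max-autoregressions in \cite{DR} and recursive max-linear models in \cite{GKL}, in both cases with independent innovations. Karaev and Miettinen \cite{KM} search for constant ratios between rows in a heuristic for max-times matrix factorization. Our contribution is to show that ties suffice, with polynomial resources, when the factors are hidden and their joint law is unknown.

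Section~\ref{sec:background} introduces the models and Section~\ref{sec:def} defines the two procedures. Their guarantees and limitations are stated in Section~\ref{sec:prop} and are applied to data from a domain of attraction in Section~\ref{sec:stats}. All proofs are in the supplement.

\section{Background}\label{sec:background}

\subsection{Notation and conventions}

Maxima and minima are written $\vee$ and $\wedge$, and $x_+=x\vee0$. These operations act componentwise on vectors. A matrix $A$ has rows $A_k$ and columns $A_{\cdot j}$, and $(A\diamond z)_k=\bigvee_jA_{kj}z_j$. On $\R^d$ we use the norm $\|a\|=d^{-1}\sum_k|a_k|$ and put $\S=\{a\ge0:\|a\|=1\}$. Running times of our procedures count arithmetic operations and comparisons. The positive constants $c_s,C_s$ depend on $s$ only and may change between occurrences.

\subsection{Max-stable distributions}

All max-stable vectors in this article have $1$-Fr\'echet margins. By \cite{deHaan}, such a vector can be realized as
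\[
X=\bigvee_iU_if(\omega_i),
\]
where $(U_i,\omega_i)$ are the points of a Poisson process on $(0,\infty)\times\Omega$ with intensity $u^{-2}du\,\mu(d\omega)$. The \emph{spectral functions} $f_1,\dots,f_d$ are nonnegative and integrable, and $X_k$ has \emph{scale} $\int f_k\,d\mu$. We may multiply $f$ by a positive function if we divide $\mu$ by it. Integrals of $1$-homogeneous functions of $f$ depend only on the law of $X$. An example is the stable tail dependence function
\[
\ell_X(x)=\int\bigvee_kx_kf_k\,d\mu,\qquad x\in[0,\infty)^d.
\]

We call $X$ \emph{normalized} if its scales average to one. We can then arrange that $\|f\|\in\{0,1\}$ and $\mu(\|f\|=1)=1$. The law $S$ of $f$ on $\{\|f\|=1\}$ is the \emph{spectral measure}, a probability measure on $\S$. A draw from $S$ is the profile of one extreme event.

For jointly max-stable $X,X'$ with spectral functions $f,f'$, the spectral distance of \cite{DR} and its average are
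\[
\rho(X_k,X_k')=\int|f_k-f_k'|\,d\mu,\qquad\bar\rho(X,X')=\int\|f-f'\|\,d\mu .
\]
Max-stable PCA with $q$ components minimizes $\bar\rho(B\diamond W\diamond X,X)$ over nonnegative matrices $B$ and $W$ of sizes $d\times q$ and $q\times d$. For normalized $X$, the zero vector has error one.

\subsection{Factor models with dependent factors}

\begin{definition}
Let $p\ge1$ and let $(Z_1,\dots,Z_p,N_1,\dots,N_d)$ be max-stable with unit scales. Let $A\in[0,\infty)^{d\times p}$ and $D\in[0,\infty)^d$ be such that the variables
\[
Y_k=(A_k\diamond Z)\vee D_kN_k,\qquad k=1,\dots,d,
\]
have unit scales. We call $Y$ a \textbf{factor model} with factors $Z$, loadings $A$ and noise $N$. It is \textbf{noise-free} if $D=0$.
\end{definition}

Let $g_1,\dots,g_{p+d}$ be spectral functions of $(Z,N)$, and let $P_j$ be the probability measure $g_j\,d\mu$. With the convention $A_{k,p+l}=D_k\1\{k=l\}$, the spectral functions of $Y$ are $h_k=\bigvee_{j\le p+d}A_{kj}g_j$, and $A_{kj}\le1$ for all $k,j$. We say that $j$ is \emph{active} at $k$ on the set
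\[
E_{kj}=\{h_k=A_{kj}g_j>0\}.
\]
The Poisson point that produces $Y_k$ has a mark with law $h_k\,d\mu$. Hence $w_{kj}=A_{kj}P_j(E_{kj})$ is the probability that latent variable $j$ determines $Y_k$. We put
\[
\nu=\frac1d\sum_kw_{k,p+k},\qquad\Lambda=\frac1d\sum_k\sum_{j\le p+d}A_{kj}.
\]
Thus $\nu$ is the share of the noise, and $\Lambda\in[1,p+1]$ is the average row sum. If each variable loads on at most $r$ factors, then $\Lambda\le r+1$.

\begin{definition}
For $K\ge1$, a factor model is \textbf{$K$-regular} if
\begin{equation}\label{eq:reg}
P_j\big(\log(g_i/g_j)\in J\big)\le K|J|
\end{equation}
for all $i\ne j$ and all bounded intervals $J\subset\R$. It is \textbf{positively dependent} if, for each $j\le p$,
\begin{equation}\label{eq:pos}
P_j(O\cap O')\ge P_j(O)P_j(O')
\end{equation}
for all sets $O,O'$ of the form $\{g_i/g_j\le c_i\text{ for all }i\ne j\}$ with $c_i\in[0,\infty]$.
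\end{definition}

Condition \eqref{eq:reg} allows $g_i/g_j$ to vanish with positive probability. It implies that, for fixed $k$, the sets $E_{kj}$ partition $\{h_k>0\}$ up to null sets.

\begin{example}\label{ex:models}
The following laws of $(Z,N)$ are regular. See \cite{DEO} for the measures $P_j$.
\begin{enumerate}[(i)]
\item For independent components, $g_i=0$ holds $P_j$-almost surely when $i\ne j$. Both conditions hold, with $K=1$.
\item In the logistic model with parameter $\lambda\in(0,1)$, the $g_i$ are proportional to the $\lambda$-th powers of independent unit Fr\'echet variables. They remain independent under $P_j$, and \eqref{eq:reg} holds with $K=1/\lambda$. The sets in \eqref{eq:pos} are increasing in $g_j$ and decreasing in every other $g_i$. So \eqref{eq:pos} follows from the association of independent variables \cite{EPW}.
\item In a H\"usler--Reiss model with variogram entries $\Gamma_{ij}>0$ for $i\neq j$, the log-ratios are Gaussian under $P_j$, with covariances $(\Gamma_{ij}+\Gamma_{i'j}-\Gamma_{ii'})/2$. We can take $K=1\vee\max_{i\ne j}(2\pi\Gamma_{ij})^{-1/2}$. If $\Gamma$ satisfies the triangle inequality, these covariances are nonnegative and \eqref{eq:pos} follows from \cite{Pitt}. This covers Brown--Resnick models with a power variogram of exponent at most one.
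\end{enumerate}
Both properties are preserved when independent vectors are concatenated.
\end{example}

\section{Definition of the procedures}\label{sec:def}

\subsection{Factorization by ties}

Let $a$ and $b$ be two extreme events from a factor model. If the same factor is active at $k$ and $l$ in both, then $a_lb_k=a_kb_l$. Regularity makes this equation, and approximate versions of it, unlikely when different factors are active at $k$ and $l$ in $a$. We can therefore cut out of $a$ the part that belongs to a single factor.

\begin{definition}\label{def:tie}
Let $X$ be normalized with spectral measure $S$, and let $q\in\mathbb N$ and $\zeta,\xi\ge0$. The \textbf{tie factorization} of $X$ is constructed as follows.
\begin{enumerate}
\item Draw $a^1,\dots,a^q,b^1,\dots,b^q$ independently from $S$. Independently for each $r$, draw an index $k_r$ that equals $k$ with probability $a^r_k/d$.
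\item Put $\hat A_{lr}=a^r_l$ if, for some $i\le q$, the four numbers $a^r_l,a^r_{k_r},b^i_l,b^i_{k_r}$ are positive and
\begin{equation}\label{eq:test}
\Big|\log\frac{a^r_l\,b^i_{k_r}}{a^r_{k_r}\,b^i_l}\Big|\le4\zeta .
\end{equation}
Otherwise put $\hat A_{lr}=0$.
\item Define the encoder $\phi=(\phi_1,\dots,\phi_q)$ by
\[
\phi_r(a)=\max\big\{t\ge0:\|(t\hat A_{\cdot r}-a)_+\|\le\xi\|a\|\big\},
\]
with $\phi_r=0$ if $\hat A_{\cdot r}=0$. Let $\hat Z$ be the max-stable vector with spectral functions $\phi(f)$.
\end{enumerate}
\end{definition}

Computing $\hat A$ takes $O(q^2d)$ operations. Evaluating $\phi$ takes $O(qd\log d)$ operations, by sorting the ratios $a_l/\hat A_{lr}$. For $\xi=0$, the encoder is the residuation map of max-linear algebra \cite{Butkovic}.

Unlike the encoder of \cite{RJ}, the map $\phi$ is not max-linear, and it acts on each event before maxima are taken: $\hat Z=\bigvee_iU_i\phi(f(\omega_i))$. The vector $(X,\hat Z)$ is still max-stable, and the reconstruction error is
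\[
\bar\rho(\hat A\diamond\hat Z,X)=\int_\S\|\hat A\diamond\phi(a)-a\|\,S(da).
\]

\subsection{Recovery from tie scores}

The second procedure detects ties in an estimate $\hat\ell$ of $\ell_Y$. A \emph{test} $\gamma$ is a pair of functions
\[
u_\gamma(a)=\bigwedge_{k\in I}y_ka_k,\qquad v_\gamma(a)=\bigvee_{k=1}^dx_ka_k,
\]
where $I=I_\gamma$ is nonempty, $x\in[0,1]^d$, and $0<y_k\le x_k$ on $I$. Its \emph{size} is the number of nonzero entries of $x$. For a fixed $s\ge2$, a \emph{probe} is a test of size at most $s$ with $|I|\ge2$ and $y=x$ on $I$. For a probe, the equation $u=v$ prescribes exact ratios on $I$ and upper bounds on the other variables involved.

For a window $\tau\in(0,1/2]$ put $\psi_\gamma=\tau^{-1}(u_\gamma-(1-\tau)v_\gamma)_+$. Then $0\le\psi_\gamma\le u_\gamma$, and $\psi_\gamma=u_\gamma$ wherever $u_\gamma=v_\gamma$. Since
\[
\tau\psi_\gamma(a)=\bigwedge_{k\in I}\big(y_ka_k\vee(1-\tau)v_\gamma(a)\big)-(1-\tau)v_\gamma(a),
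\]
inclusion--exclusion for the minimum gives
\begin{equation}\label{eq:diff}
\int\psi_\gamma(h)\,d\mu=\frac1\tau\sum_{J\subseteq I}(-1)^{|J|+1}\ell_Y\big((1-\tau)x\vee y\1_J\big).
\end{equation}
The \emph{score} $\hat T(\gamma)$ is the right-hand side of \eqref{eq:diff}, with $\hat\ell$ in place of $\ell_Y$, truncated to $[0,1]$.

Two tests $\alpha,\beta$ and two numbers $t,t'\in(0,1]$ define a test $[t\alpha,t'\beta]$ through $u=tu_\alpha\wedge t'u_\beta$ and $v=tv_\alpha\vee t'v_\beta$. For a grid size $L$ put
\[
G(\alpha,\beta)=\max\big\{\hat T([t\alpha,t'\beta]):t,t'\in\{1/L,2/L,\dots,1\}\big\}.
\]
This measures how strongly the two patterns occur as parts of one tie.

\begin{definition}\label{def:rec}
Let $\delta,\Delta,\theta>0$, and let $\mathcal P$ be the set of probes whose weights are multiples of $1/L$. The \textbf{score estimator} $(\hat p,\hat A)$ is constructed as follows.
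\begin{enumerate}
\item Accept $\alpha\in\mathcal P$ if $\hat T(\alpha)\ge\delta-2\Delta$ and
\begin{equation}\label{eq:triangle}
G(\alpha,\beta)\,G(\alpha,\beta')\le G(\beta,\beta')+6\Delta\qquad\text{for all }\beta,\beta'\in\mathcal P.
\end{equation}
\item Greedily choose a maximal family $\alpha_1,\dots,\alpha_{\hat p}$ of accepted probes with $G(\alpha_i,\alpha_j)\le\delta^2/4$ for $i\ne j$.
\item Let $\beta_k$ be the test with $u(a)=v(a)=a_k$. If $G(\alpha_j,\beta_k)>\theta$, put $\hat A_{kj}=t/t'$ for a maximizing pair $(t,t')$. Otherwise put $\hat A_{kj}=0$.
\end{enumerate}
\end{definition}

The idea behind \eqref{eq:triangle} is that if $\alpha$ is produced by one factor only, then any two patterns that occur together with $\alpha$ also occur together with each other. Accepted probes thus take over the role that pure variables play in \cite{Bing,BB1}.

\section{Properties of the procedures}\label{sec:prop}

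\subsection{Arbitrary loadings}

The expectations in our first theorem refer to the draws in Definition~\ref{def:tie}.

\begin{theorem}\label{thm:main}
Let $Y$ be a factor model with $p$ factors, and let $q\in\mathbb N$.
\begin{enumerate}[(i)]
\item Suppose that for $i\ne j$ the law of $g_i/g_j$ under $P_j$ has no atom in $(0,\infty)$. Then the tie factorization of $Y$ with $\zeta=\xi=0$ satisfies
\[
\E\,\bar\rho(\hat A\diamond\hat Z,Y)\le\nu+2\sqrt{p\Lambda/q}.
\]
\item Suppose that $Y$ is $K$-regular, and let $X$ be any normalized vector such that $(X,Z,N)$ is max-stable. Then the tie factorization of $X$ with $\zeta=(100Kq^{9/2})^{-1}$ and $\xi=(2q^{3/2})^{-1}$ satisfies
\[
\E\,\bar\rho(\hat A\diamond\hat Z,X)\le\nu+3\sqrt{p\Lambda/q}+1100\,Kq^7\,\bar\rho(X,Y).
\]
\end{enumerate}
Neither part needs its assumption for pairs $i,j>p$ of two noise variables.
\end{theorem}

\begin{remark}
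\begin{enumerate}
\item An excess error of $\epsilon$ requires $O(p\Lambda/\epsilon^2)$ events and factors, provided that in (ii) we have $\bar\rho(X,Y)=O(\epsilon/(Kq^7))$. This number is at most quadratic in $p$. It is linear in $p$ if each variable loads on a bounded number of factors.
\item No rank, separation or purity condition is placed on $A$, and positive dependence is not used. The procedure does not need to know $p$.
\item The noise enters with constant one, and its internal dependence is unrestricted. It may be any max-stable contamination independent of $Z$. In (i), any subset of the factors may also be counted as noise. The bound then has the familiar form of a share of discarded components plus an approximation term.
\end{enumerate}
\end{remark}

The next result shows that neither of the two established kinds of max-linear approximation admits a polynomial bound of this kind.

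\begin{proposition}\label{prop:sep}
There is $c>0$ such that for every large even $p$ there is a noise-free, $1$-regular factor model $Y$ with $p$ factors and $\Lambda=1$ for which the following holds whenever $q\le e^{cp}$.
\begin{enumerate}[(i)]
\item Max-stable PCA with $q$ components has error at least $1/8$.
\item If $(Y,Z')$ is max-stable and $Z'$ has $q$ independent components, then $\bar\rho(B\diamond Z',Y)\ge1/44$ for every $B$.
\end{enumerate}
\end{proposition}

For this model, Theorem~\ref{thm:main}(i) gives expected error $\epsilon$ with $\lceil4p/\epsilon^2\rceil$ factors.

The tie factorization may represent one factor by several columns. At high accuracy, no efficient method can avoid such an excess. In the next statement a model is specified by finitely many rational numbers: its latent spectral functions are, on each of finitely many pieces of $\Omega$, independent and either constant or uniformly distributed.

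\begin{proposition}\label{prop:hard}
Fix $c\in(0,1)$. For a noise-free, $3$-regular model $Y$, let $p$ be the smallest number of factors of such a model with the same law. It is NP-hard to find a matrix $B$ with at most $p^{2-c}$ columns such that $\bar\rho(B\diamond Z',Y)\le1/(10d^2)$ for some $Z'$ that is jointly max-stable with $Y$.
\end{proposition}

\subsection{The number of factors and the loadings}

\begin{definition}
Let $\delta\in(0,1]$. A probe $\sigma$ is an \textbf{$(s,\delta)$-signature} of factor $j$ if
\[
\int u_\sigma(h)\,\1\{u_\sigma(h)=v_\sigma(h)\}\,d\mu\ge\delta
\]
and $u_\sigma(A_{\cdot i})\le(1-\delta)v_\sigma(A_{\cdot i})$ for all $i\le p$ with $i\ne j$.
\end{definition}

In words, the pattern occurs with weight at least $\delta$, and every other column of $A$ misses it by a relative margin $\delta$. Signatures need not be known, and they exist under mild conditions.

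\begin{proposition}\label{prop:sig}
Let $Y$ be regular and positively dependent. Assume that
\begin{enumerate}[(a)]
\item $P_j(g_i\le cg_j)>0$ for all $c>0$, $j\le p$ and $i\ne j$;
\item every column of $A$ has at least two positive entries, and no two columns are proportional.
\end{enumerate}
Then $w_{kj}>0$ whenever $j\le p$ and $A_{kj}>0$, and every factor has a $(p+1,\delta)$-signature for some $\delta>0$. If no $2\times2$ submatrix of $A$ with four positive entries is singular, then every factor has a $(2,\delta)$-signature for some $\delta>0$.
\end{proposition}

Condition (a) holds throughout Example~\ref{ex:models}. Condition (b) excludes only factors that could be counted as noise or merged with another factor. The condition on submatrices holds for almost every matrix with a given zero pattern. It also holds for the matrix $A^{(2)}$ of \cite[Example 1]{RJ}, which max-stable PCA cannot reduce without loss.

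\begin{theorem}\label{thm:ident}
Let $Y$ be a $K$-regular, positively dependent factor model with $p\le\bar p$ factors, each of which has an $(s,\delta)$-signature. Suppose that $|\hat\ell(x)-\ell_Y(x)|\le\eta$ for all $x\in[0,1]^d$ with at most $2s$ nonzero entries, where
\begin{equation}\label{eq:eta}
0<\eta\le c_s\,\delta^{10}/(K\bar p^{\,6}).
\end{equation}
For each of the following statements, the tuning parameters can be chosen in terms of $(s,\delta,K,\bar p,\eta)$ such that the score estimator returns $\hat p=p$ and the statement holds after permuting and rescaling the columns of $\hat A$.
\begin{enumerate}[(i)]
\item For every $k$,
\[
\rho\big((\hat A_k\diamond Z)\vee D_kN_k,\;Y_k\big)\le C_s\,\bar p^{\,4}\delta^{-4}\sqrt{K\eta}.
\]
\item If $w_{kj}\ge\delta$, then $\hat A_{kj}>0$. If $\hat A_{kj}>0$, then $A_{kj}>0$ and
\[
\big|\log(\hat A_{kj}/A_{kj})\big|\le C_s\,\bar p^{\,2}\delta^{-5}\eta .
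\]
\end{enumerate}
The estimator uses at most $C_s(d/\eta)^{3s}$ operations and evaluations of $\hat\ell$.
\end{theorem}

The latent law is a nonparametric nuisance here, and $p$ may exceed $d$. Letting $\eta$ tend to zero shows that these models have no analogue of the rotational ambiguity of Gaussian factor analysis.

\begin{corollary}\label{cor:ident}
Among regular, positively dependent factor models that satisfy (a) and (b), the law of $Y$ determines $p$, and it determines $A$ up to permutation and scaling of columns. Among those that also satisfy the condition on $2\times2$ submatrices, the margins of dimension at most four suffice.
\end{corollary}

\section{Statistics of the factor models}\label{sec:stats}

Observations from a domain of attraction need not contain any exact ties, even if their limit does. Both theorems allow for this.

Consider first Theorem~\ref{thm:main}. Any probability measure $S$ on $\S$ is the spectral measure of a normalized max-stable vector $X$. An optimal coupling with the spectral measure of $Y$ makes $\bar\rho(X,Y)$ equal to the Wasserstein distance, for the cost $\|\cdot\|$, between the two measures. If the margins of the data are known and standardized, we may therefore use the angles of $2q$ threshold exceedances in Definition~\ref{def:tie}. The last term in Theorem~\ref{thm:main}(ii) then accounts for the bias of their law.

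Theorem~\ref{thm:ident} does not require known margins. Let $V_1,\dots,V_n$ be i.i.d.\ random vectors with continuous marginal distribution functions $F_k$, and let $1\le m\le n$. For $x\in[0,1]^d$, let $m\hat\ell(x)$ be the number of indices $i$ such that, for some $k$, $V_{ki}$ is among the $\lfloor mx_k\rfloor$ largest values of the $k$-th variable. This is the empirical stable tail dependence function. Its population version at level $t$ is
\[
\ell_t(x)=t^{-1}\P\big(1-F_k(V_{k1})\le tx_k\text{ for some }k\big).
\]

\begin{corollary}\label{cor:stat}
Let $Y$ be as in Theorem~\ref{thm:ident}, and suppose that $|\ell_{m/n}(x)-\ell_Y(x)|\le b$ for all $x\in[0,1]^d$ with at most $2s$ nonzero entries. Let $\epsilon\in(0,1)$. If
\[
\eta=b+C_s\sqrt{\log(2dm/\epsilon)/m}
\]
satisfies \eqref{eq:eta}, then the conclusions of Theorem~\ref{thm:ident} hold with probability at least $1-\epsilon$.
\end{corollary}

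The constant $b$ includes both the threshold bias and any misspecification of the limit. For fixed $s$ and small enough $b$, the required number $m$ of extremes per variable is polynomial in $\bar p$, $K$ and $1/\delta$, and logarithmic in $d$. Loadings with $w_{kj}\ge\delta$ are estimated, up to column scaling, at the rate $b+\sqrt{\log(dm)/m}$.

\section{Discussion}

Regular generalized max-linear factor models can be fitted with polynomial resources, although the factors are neither independent nor observed. The reason is that a maximum, unlike a sum, copies one of its arguments. Each extreme event therefore contains exact fragments of the columns of $A$, whatever the dependence between the factors. Regularity allows us to cut these fragments apart. Positive dependence and signatures allow us to put them together again.

The results have several limitations. The tolerance for general misspecification is only inverse polynomial, with exponents that we have not optimized. The score estimator is an exhaustive search with a large polynomial cost, and its tuning uses bounds on the model parameters. It estimates neither the scale of the columns nor the law of $Z$. We have not examined either procedure numerically. Finally, Proposition~\ref{prop:hard} concerns errors that decrease with $d$. We do not know whether, at a fixed accuracy, the quadratic number of factors in Theorem~\ref{thm:main} can be made nearly linear in polynomial time.

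\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary results on tie scores}

For a test $\gamma$ and $j\le p$, let $E_{\gamma j}=\bigcap_{k\in I_\gamma}E_{kj}$ and
\[
T_j(\gamma)=\int_{E_{\gamma j}}\psi_\gamma(h)\,d\mu .
\]
This is the contribution of factor $j$ to the score, and $\sum_{j\le p}T_j(\gamma)\le1$. The following lemma shows that $G$ behaves like a measure of overlap between the vectors $(T_j(\alpha))_j$.

\begin{lemma}\label{lem:score}
Let $Y$ be $K$-regular and positively dependent, and let $\hat\ell$ have accuracy $\eta>0$ as in Theorem~\ref{thm:ident}. Put $L=\lceil1/\eta\rceil$ and suppose that
\begin{equation}\label{eq:Delta}
\Delta\ge4^s\eta/\tau+32sp^2K\tau .
\end{equation}
\begin{enumerate}[(i)]
\item If $\gamma$ has size at most $2s$ and $|I_\gamma|\ge2$, then $|\hat T(\gamma)-\sum_jT_j(\gamma)|\le\Delta$.
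\item If the nonzero weights of a test of size at most $2s$ are increased by at most $1/L$, then the changes in $T_1,\dots,T_p$ add up to at most $\Delta$ in absolute value.
\item Let $\alpha$ be a probe and $\beta$ a test of size at most $s$. Then $T_i([t\alpha,t'\beta])\le T_i(\alpha)\wedge T_i(\beta)$ for all $i\le p$ and $t,t'\in(0,1]$, and for every $j\le p$,
\begin{equation}\label{eq:sandwich}
T_j(\alpha)T_j(\beta)-2\Delta\le G(\alpha,\beta)\le\sum_{i\le p}T_i(\alpha)\wedge T_i(\beta)+\Delta .
\end{equation}
\end{enumerate}
\end{lemma}

\section{Proofs}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). Write $\eta=\bar\rho(X,Y)$ and note that $\zeta\le1/100$. Choose joint spectral functions $(f,g)$ with $\|f\|\in\{0,1\}$, and let $\Omega_1=\{\|f\|=1\}$. We realize the sample as $a^r=f(\omega_r)$ and $b^i=f(\omega_i')$, with independent points drawn from the probability measure $\mu|_{\Omega_1}$. The pair $(k_r,\omega_r)$ then has law $d^{-1}f_k(\omega)\mu(d\omega)$.

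\emph{Step 1: sets on which the model is accurate.} For $j\le p+d$ put
\[
C_{kj}=E_{kj}\cap\{e^{-\zeta}h_k\le f_k\le e^\zeta h_k\}\cap\{\|h\|\le2\},\qquad C_k=\bigcup_jC_{kj}.
\]
These sets lie in $\Omega_1$, and for fixed $k$ they are disjoint up to null sets. Where the inequalities for $f_k$ fail, we have $f_k\le2|f_k-h_k|/\zeta$. Where $\|h\|>2$, we have $\|f\|\le\|f-h\|$. Hence
\begin{equation}\label{eq:kappa}
\kappa:=\frac1d\sum_k\int_{\Omega\setminus C_k}f_k\,d\mu\le\frac{2\eta}\zeta+\eta\le\frac{3\eta}\zeta .
\end{equation}

We compare $\phi(f)$ with the following code $z$, which uses the latent functions. If $\omega_r\in C_{k_rj}$ for some $j\le p$, put $z_r=g_j/g_j(\omega_r)$. Otherwise put $z_r=0$. In the first case,
\begin{equation}\label{eq:piece}
e^{-\zeta}A_{lj}g_j\le f_l(\omega_r)z_r\le e^\zeta A_{lj}g_j\qquad\text{for all $l$ with }\omega_r\in C_{lj}.
\end{equation}

\emph{Step 2: the code covers most of the mass.} For $j\le p$, call $(k,l,j)$ \emph{witnessed} if some $\omega_i'$ lies in $C_{kj}\cap C_{lj}$. Call $(l,j)$ \emph{found} if there is an $r$ such that $\omega_r\in C_{k_rj}\cap C_{lj}$ and $(k_r,l,j)$ is witnessed. In that case \eqref{eq:test} holds, so $\hat A_{lr}=f_l(\omega_r)$. By \eqref{eq:piece}, we then have $\hat A_{lr}z_r\ge e^{-2\zeta}f_l$ on $C_{lj}$.

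Let $\chi_{lj}$ be the indicator that $(l,j)$ is not found, and put
\[
M_j=\frac1d\sum_l\chi_{lj}A_{lj}P_j(C_{lj}).
\]
For each $l$, split $\Omega$ into $\Omega\setminus C_l$, the noise set $C_{l,p+l}$, the sets $C_{lj}$ with $(l,j)$ found, and the rest. This gives
\begin{equation}\label{eq:under0}
R^-:=\int\|(f-\hat A\diamond z)_+\|\,d\mu\le\kappa+e^\zeta\nu+2\zeta+e^\zeta\sum_{j\le p}M_j .
\end{equation}

Fix $j\le p$ with $A_{\cdot j}\ne0$. Applying Jensen's inequality under $P_j$ to the function $d^{-1}\sum_l\chi_{lj}A_{lj}\1_{C_{lj}}$ yields
\begin{equation}\label{eq:jensen}
M_j^2\le\frac1{d^2}\sum_{k,l}\chi_{lj}A_{kj}A_{lj}P_j(C_{kj}\cap C_{lj}).
\end{equation}
Consider first the terms for which $(k,l,j)$ is not witnessed. Put $x=\mu(C_{kj}\cap C_{lj})$. On $C_{kj}$ we have $\|A_{\cdot j}\|g_j\le\|h\|\le2$, so $P_j(C_{kj}\cap C_{lj})\le2x/\|A_{\cdot j}\|$. The triple fails to be witnessed with probability $(1-x)^q$, and $x(1-x)^q\le1/(eq)$. These terms therefore contribute at most $2\|A_{\cdot j}\|/(eq)$ to the expectation of \eqref{eq:jensen}.

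The witnessed terms add up to $d^{-1}\sum_lA_{lj}\chi_{lj}c_{lj}$, where
\[
c_{lj}=\frac1d\sum_{k:\,(k,l,j)\text{ witnessed}}A_{kj}P_j(C_{kj}\cap C_{lj}).
\]
Given $\omega_1',\dots,\omega_q'$, each pair $(k_r,\omega_r)$ finds $(l,j)$ independently, with probability at least $e^{-\zeta}c_{lj}\ge c_{lj}/2$. So the conditional expectation of $\chi_{lj}c_{lj}$ is at most $c_{lj}e^{-qc_{lj}/2}\le2/(eq)$.

Altogether $\E M_j^2\le4\|A_{\cdot j}\|/(eq)$. Since $\sum_{j\le p}\|A_{\cdot j}\|\le\Lambda$, the Cauchy--Schwarz inequality and \eqref{eq:under0} give
\begin{equation}\label{eq:under}
\E R^-\le\nu+\kappa+4\zeta+2\sqrt{p\Lambda/q}.
\end{equation}

\emph{Step 3: the code hardly overshoots.} Let $R_r^+=\int\|(z_r\hat A_{\cdot r}-f)_+\|\,d\mu$. This vanishes unless $\omega_r\in C_{k_rj}$ for some $j\le p$. In that case, by \eqref{eq:piece}, the coordinates $l$ with $\omega_r\in C_{lj}$ contribute at most
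\[
\int\|(e^\zeta h-f)_+\|\,d\mu\le2\zeta+\eta .
\]
Since $\int z_r\,d\mu=1/g_j(\omega_r)$, the other coordinates contribute at most
\[
Q_r=\frac1{d\,g_j(\omega_r)}\sum_{l:\,\omega_r\notin C_{lj}}\hat A_{lr}.
\]
Put $Q_r=0$ if there is no such $j$.

Condition on $\omega_1',\dots,\omega_q'$. Let $H_{kl}$ be the set of values of $\omega_r$ for which coordinate $l$ passes the test \eqref{eq:test} when $k_r=k$. On $C_{kj}$ we have $f_k/g_j\le e^\zeta A_{kj}\le e^\zeta$. The density of $(k_r,\omega_r)$ thus cancels the denominator of $Q_r$, and the conditional expectation of $Q_r$ is at most
\begin{equation}\label{eq:junk}
\frac{e^\zeta}{d^2}\sum_{k,l}\sum_{j\le p}\int_{H_{kl}\cap C_{kj}\setminus C_{lj}}f_l\,d\mu .
\end{equation}
The parts of these integrals outside $C_l$ contribute at most $e^\zeta\kappa$, because the sets $C_{kj}$ are disjoint in $j$.

What remains are the sets $H_{kl}\cap C_{kj}\cap C_{li}$ with $i\ne j$. There $\log(f_k/f_l)$ is within $2\zeta$ of $\log(g_j/g_i)+\log(A_{kj}/A_{li})$. So \eqref{eq:test} confines $\log(g_j/g_i)$ to at most $q$ fixed intervals of length $12\zeta$. On the same set $f_l\le e^\zeta A_{li}g_i$, and \eqref{eq:reg} bounds the integral by $12e^\zeta A_{li}Kq\zeta$. Summing over $i$ and $j\le p$, and averaging over $k$ and $l$, shows that \eqref{eq:junk} is at most $e^\zeta\kappa+12e^{2\zeta}Kp\Lambda q\zeta$. With \eqref{eq:kappa} we obtain
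\begin{equation}\label{eq:over}
\E R_r^+\le4\eta/\zeta+15Kp\Lambda q\zeta .
\end{equation}

\emph{Step 4: the encoder.} Outside $\Omega_1$, both $f$ and $\phi(f)$ vanish. On $\Omega_1$, the definition of $\phi$ gives $\|(\hat A\diamond\phi(f)-f)_+\|\le q\xi$. It also gives $\phi(f)\ge z$ at every point where $\|(z_r\hat A_{\cdot r}-f)_+\|\le\xi$ for all $r$. By Markov's inequality, the other points of $\Omega_1$ have measure at most $\sum_rR_r^+/\xi$, and there $\|(f-\hat A\diamond\phi(f))_+\|\le1$. Consequently
\[
\bar\rho(\hat A\diamond\hat Z,X)\le q\xi+R^-+\frac1\xi\sum_rR_r^+ .
\]
Inserting \eqref{eq:kappa}, \eqref{eq:under}, \eqref{eq:over} and the values of $\zeta$ and $\xi$ yields
\[
\E\,\bar\rho(\hat A\diamond\hat Z,X)\le\nu+2\sqrt{\frac{p\Lambda}q}+\frac{0.54}{\sqrt q}+0.3\,\frac{p\Lambda}q+1100Kq^7\eta .
\]
Since $p\Lambda\ge1$, this proves (ii) when $q\ge p\Lambda$. For smaller $q$ the claim is trivial, because the error never exceeds $1+q\xi\le3/2$.

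For (i), run the same argument with $f=h$ and $\zeta=\xi=0$. Then $C_{kj}=E_{kj}$ and $\kappa=0$, so \eqref{eq:under} reads $\E R^-\le\nu+2\sqrt{p\Lambda/q}$. In Step 3 the intervals are single points, which have measure zero, so $R_r^+=0$ almost surely. Hence $\phi(f)\ge z$ and $\hat A\diamond\phi(f)\le f$ hold $\mu$-almost everywhere, and the error is at most $R^-$.

In both parts, every pair of latent indices that we compared contains an index $j\le p$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $p=2n$ and $m=\lfloor n/8\rfloor$. By Hoeffding's inequality, two random $m$-subsets of $\{1,\dots,n\}$ share more than $m/2$ elements with exponentially small probability. So there are $m$-subsets $J_1,\dots,J_{d'}$ with pairwise intersections of size at most $m/2$, where $d'$ is a multiple of $n$ and grows exponentially in $n$.

The model consists of two independent blocks with $d'$ variables each. The first block has $n$ independent factors and spectral functions $h_k=m^{-1}\1_{J_k}$ on $\{1,\dots,n\}$ with the counting measure. The second block has $n$ factors whose spectral functions are independent and uniform on $[0,2]$, and it repeats each factor $d'/n$ times. The logarithm of such a uniform variable has a density bounded by one. Thus $K=\Lambda=1$.

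(i) We restrict all functions to $\{1,\dots,n\}$, where the second block vanishes. Each function $W_r\diamond h$ attains its maximum on the whole of some set $J_{k(r)}$. Hence $B_k\diamond W\diamond h$ attains its maximum, say $t$, on the whole of one of the sets $J_{k(1)},\dots,J_{k(q)}$. If $k\le d'$ is none of these $q$ indices, its error is at least $tm/2$ outside $J_k$ and at least $(1-tm)_+$ on $J_k$. The sum is at least $1/2$. For $q\le d'/2$, the average over all $2d'$ variables is at least $1/8$.

(ii) Independent components have spectral functions with disjoint supports. So the spectral functions of $B\diamond Z'$ take values in a union of $q$ rays, and the error is at least the integrated distance from $h$ to this union. Restrict to the second block and average over repeated variables. The error is then at least half the expected distance from a uniform point of $[0,2]^n$ to some union of $q$ rays in $\R^n$, in the mean absolute value norm.

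A point of $[0,2]^n$ within $1/11$ of a given ray is within $2/11$ of one of the $34$ points on that ray with norms $0,1/11,\dots,3$. A ball of radius $2/11$ has probability at most $2^{-n}(4n/11)^n/n!\le(2e/11)^n\le2^{-n}$. For $q\le2^n/68$, the distance therefore exceeds $1/11$ with probability at least $1/2$, and the error is at least $1/44$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We use two known facts about graphs on $n$ vertices. For every $\epsilon>0$, approximating the chromatic number $\chi$ within a factor $n^{1-\epsilon}$ is NP-hard \cite{Zuckerman}. The fractional chromatic number is at least $\chi/(1+\log n)$ \cite{Lovasz}.

Given a graph on $\{1,\dots,n\}$, index $d=n^2$ variables by pairs $(i,v)\in\{1,\dots,n\}^2$. Let $\Omega$ consist of $n^2$ pieces of measure one, indexed by pairs $(i',w)$ from the same set. Each piece carries independent variables $\upsilon_1,\dots,\upsilon_n$ that are uniform on $[1,2]$. On piece $(i',w)$ put
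\[
h_{(i,v)}=\begin{cases}\upsilon_v,&\text{if $v\ne w$ and $v$ is not adjacent to $w$},\\1,&\text{if }(i,v)=(i',w),\\0,&\text{otherwise.}\end{cases}
\]
We obtain $Y$ by dividing each variable by its scale, which lies in $[1,2d]$.

Every proper coloring gives a representation. For each $v$, take a factor that loads on all variables $(i,v)$. It equals $\upsilon_v$ on the pieces where the first case applies and vanishes elsewhere. (We omit it if it vanishes everywhere.) For each $i$ and each color class $C$, take a factor that loads on $\{i\}\times C$ and is the indicator of the pieces in $\{i\}\times C$. Before normalization all nonzero loadings equal one, and this reproduces $h$ because $\upsilon_v\ge1$.

Factors of the second kind have disjoint supports. The variable $\log\upsilon_v$ has a density bounded by $3$, also after size-biasing. So the representation is $3$-regular. The coloring by singletons supplies the input model, and an optimal coloring shows that $p\le n+n\chi\le2n\chi$.

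Now let $B$ have $q$ columns and error at most $1/(10d^2)$. The integrated distance from the spectral functions of $Y$ to the cone $\{B\diamond z:z\ge0\}$ is then at most $1/(10d^2)$. So each piece contains a point that is approximated within $2/(10d^2)$. Undoing the normalization, we obtain a $d\times d$ matrix $M$ of values of $h$, with one column per piece, and a max-linear product $\hat M$ of inner dimension $q$ whose entries differ from those of $M$ by at most $2/5$.

Assign to each index $a=(i,v)$ a factor that attains $\hat M_{aa}\ge3/5$. If $a$ and $a'=(i',v')\ne a$ receive the same factor, then
\[
\hat M_{aa'}\hat M_{a'a}\ge\hat M_{aa}\hat M_{a'a'}\ge9/25 .
\]
This is impossible if $v$ and $v'$ are equal or adjacent, because then $M_{aa'}=M_{a'a}=0$. So each vertex receives $n$ different factors, and adjacent vertices receive disjoint sets of factors. Hence $q/n$ is at least the fractional chromatic number.

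It follows that $\hat\chi=n\wedge\big(q(1+\log n)/n\big)$ is at least $\chi$. If $q\le p^{2-c}$, then
\[
\hat\chi/\chi\le\frac n\chi\wedge4n^{1-c}\chi(1+\log n)\le2n^{1-c/2}\sqrt{1+\log n},
\]
where we bounded the minimum by the geometric mean. Computing such an approximation is NP-hard.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sig}]
Fix $j\le p$. By (a) and \eqref{eq:pos}, the set $O_c=\{g_i\le cg_j\text{ for all }i\ne j\}$ has positive $P_j$-measure for every $c>0$. For small $c$, factor $j$ is active on $O_c\cap\{g_j>0\}$ at every $k$ with $A_{kj}>0$. This proves the claim about $w_{kj}$.

Choose $k\ne l$ with $A_{kj},A_{lj}>0$. For every other factor $i$ with $A_{ki}>0$, condition (b) provides an index $k_i$ with $A_{k_ii}/A_{ki}\ne A_{k_ij}/A_{kj}$. Let $I$ consist of $k$, $l$ and those $k_i$ with $A_{k_ij}>0$, and put $x_m=1/A_{mj}$ for $m\in I$. For each remaining $k_i$ we have $A_{k_ii}>0$, and we take $x_{k_i}$ so large that $x_{k_i}A_{k_ii}>x_kA_{ki}$. Set all other weights to zero and rescale $x$ into $[0,1]^d$.

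This is a probe of size at most $p+1$. For each factor $i\ne j$, either $u(A_{\cdot i})=0$ or $u(A_{\cdot i})<v(A_{\cdot i})$. For small $c$ we have $u(h)=v(h)>0$ on $O_c\cap\{g_j>0\}$. So the probe is a signature for small $\delta$. Under the condition on submatrices, the indices $k$ and $l$ alone have these properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Put $L=\lceil1/\eta\rceil$. We first consider any parameters that satisfy \eqref{eq:Delta} and
\begin{equation}\label{eq:theta}
32p^2\Delta/\delta^3\le\theta\le\delta^2/8 .
\end{equation}
In particular $\tau\le\Delta\le\delta^5/256$. We repeatedly use the following fact: if $a,a',b,b'\in[0,1]$, $\epsilon\ge0$, $a\le b+\epsilon$ and $a'\le b'+\epsilon$, then $aa'\le bb'+2\epsilon$.

\emph{Step 1: every factor has an accepted probe.} Let $\sigma$ be a signature of factor $j$. For a factor $i\ne j$, on $E_{\sigma i}$ we have
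\[
u_\sigma(h)=u_\sigma(A_{\cdot i})g_i\le(1-\delta)v_\sigma(A_{\cdot i})g_i\le(1-\tau)v_\sigma(h),
\]
so $T_i(\sigma)=0$. By regularity, the set $\{u_\sigma(h)=v_\sigma(h)>0\}$ lies in $\bigcup_{i\le p}E_{\sigma i}$ up to a null set, and hence in $E_{\sigma j}$. Thus $T_j(\sigma)\ge\delta$. Rounding the weights up and applying Lemma~\ref{lem:score}(ii) gives $\sigma_j\in\mathcal P$ with
\begin{equation}\label{eq:sigma}
T_j(\sigma_j)\ge\delta-\Delta,\qquad\sum_{i\ne j}T_i(\sigma_j)\le\Delta .
\end{equation}
By Lemma~\ref{lem:score}(i), $\hat T(\sigma_j)\ge\delta-2\Delta$. By \eqref{eq:sandwich}, $G(\sigma_j,\beta)\le T_j(\beta)+2\Delta$ for all $\beta\in\mathcal P$, and therefore
\[
G(\sigma_j,\beta)G(\sigma_j,\beta')\le T_j(\beta)T_j(\beta')+4\Delta\le G(\beta,\beta')+6\Delta .
\]
So $\sigma_j$ is accepted.

\emph{Step 2: every accepted probe belongs to one factor.} Let $\alpha$ be accepted and let $i\ne j$. From \eqref{eq:sandwich} and \eqref{eq:sigma} we get $G(\sigma_i,\sigma_j)\le3\Delta$ and $\delta T_i(\alpha)\le G(\alpha,\sigma_i)+3\Delta$. Together with \eqref{eq:triangle}, this gives
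\[
\delta^2T_i(\alpha)T_j(\alpha)\le G(\alpha,\sigma_i)G(\alpha,\sigma_j)+6\Delta\le15\Delta .
\]
Let $j=j(\alpha)$ maximize $T_j(\alpha)$. Since $\sum_iT_i(\alpha)\ge\delta-3\Delta$, we have $T_j(\alpha)\ge\delta/(2p)$. Using \eqref{eq:theta}, we conclude that
\begin{equation}\label{eq:pure}
\sum_{i\ne j}T_i(\alpha)\le\frac{30p^2\Delta}{\delta^3}\le\theta-2\Delta,\qquad T_j(\alpha)\ge\delta-2\theta\ge\frac{3\delta}4 .
\end{equation}

\emph{Step 3: the number of factors.} Let $\alpha$ and $\alpha'$ be accepted. By \eqref{eq:sandwich} and \eqref{eq:pure}, if $j(\alpha)=j(\alpha')$, then $G(\alpha,\alpha')\ge9\delta^2/16-2\Delta>\delta^2/4$. If $j(\alpha)\ne j(\alpha')$, then $G(\alpha,\alpha')\le2\theta\le\delta^2/4$. Since $j(\sigma_j)=j$, a maximal family contains exactly one probe for each factor. So $\hat p=p$, and we may assume that $j(\alpha_j)=j$.

\emph{Step 4: the loadings.} Put $c_j=u_{\alpha_j}(A_{\cdot j})$, which is positive because $T_j(\alpha_j)>0$. Suppose that $\hat A_{kj}=t/t'>0$, and let $\gamma=[t\alpha_j,t'\beta_k]$. Lemma~\ref{lem:score} and \eqref{eq:pure} give
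\[
T_j(\gamma)\ge\hat T(\gamma)-\Delta-\sum_{i\ne j}T_i(\alpha_j)>0 .
\]
So there is a point of $E_{\gamma j}$ at which
\[
(tc_j\wedge t'A_{kj})\,g_j=u_\gamma(h)>(1-\tau)v_\gamma(h)\ge(1-\tau)(tc_j\vee t'A_{kj})\,g_j .
\]
Hence $A_{kj}>0$ and
\begin{equation}\label{eq:entry}
1-\tau<c_j\hat A_{kj}/A_{kj}<(1-\tau)^{-1}.
\end{equation}
Suppose instead that $\hat A_{kj}=0$. Since $T_j(\beta_k)=w_{kj}$, the lower bound in \eqref{eq:sandwich} gives $(3\delta/4)w_{kj}\le\theta+2\Delta$, and so
\begin{equation}\label{eq:missed}
w_{kj}\le2\theta/\delta .
\end{equation}

Now multiply column $j$ of $\hat A$ by $c_j$. By \eqref{eq:entry}, the spectral function of $(\hat A_k\diamond Z)\vee D_kN_k$ is at most $(1+2\tau)h_k$ everywhere. It is at least $(1-\tau)h_k$ outside the sets $E_{kj}$ with $j\le p$ and $\hat A_{kj}=0$. By \eqref{eq:missed}, its spectral distance from $Y_k$ is at most $2\tau+2p\theta/\delta$.

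\emph{Step 5: the parameters.} For (i) take
\[
\tau=\sqrt{\eta/K}\,/\bar p,\qquad\Delta=(4^s+32s)\,\bar p\sqrt{K\eta},\qquad\theta=32\bar p^{\,2}\Delta/\delta^3 .
\]
For (ii) take
\[
\theta=\delta^2/8,\qquad\Delta=\delta^5/(256\bar p^{\,2}),\qquad\tau=2\cdot4^s\eta/\Delta .
\]
In both cases, \eqref{eq:Delta} and \eqref{eq:theta} follow from \eqref{eq:eta} if $c_s$ is small enough, and Step 4 gives the claim.

Finally, $|\mathcal P|\le(2dL+1)^s$. Each value of $G$ requires at most $4^sL^2$ evaluations of $\hat\ell$, and \eqref{eq:triangle} requires $|\mathcal P|^3$ comparisons in total. Since $s\ge2$, the overall cost is at most $C_s(d/\eta)^{3s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
Take two such models with the same law. By Proposition~\ref{prop:sig}, there are common values $s,K,\bar p,\delta$ such that both satisfy the assumptions of Theorem~\ref{thm:ident} and $w_{kj}\ge\delta$ for all their positive loadings. Apply part (ii) with $\hat\ell=\ell_Y$. The output is the same for both models. So they have equally many factors and, after a permutation, the same zero pattern. Corresponding columns are proportional up to factors $e^{O(\eta)}$. Let $\eta\to0$ along a sequence for which the permutation is constant. If $s=2$, the estimator only uses margins of dimension at most four.
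\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Uniform bounds for $\hat\ell$ are well known, see \cite{GSC}. We include the short argument for the version we need. Let $\mathcal X$ be the set of points of $\{0,1/m,\dots,1\}^d$ with at most $2s$ nonzero entries, so that $|\mathcal X|\le(dm+1)^{2s}$. Let $m\tilde\ell(x)$ count the indices $i$ with $1-F_k(V_{ki})\le mx_k/n$ for some $k$. This count is binomial with mean $m\ell_{m/n}(x)\le2sm$.

By \eqref{eq:eta} we may assume that $\log(2dm/\epsilon)\le m$. Bernstein's inequality and a union bound show that, with probability at least $1-\epsilon$,
\[
r:=\max_{x\in\mathcal X}|\tilde\ell(x)-\ell_{m/n}(x)|\le C_s\sqrt{\log(2dm/\epsilon)/m}.
\]
Fix $x\in\mathcal X$. For each $k$, the two sets of indices that $\hat\ell$ and $\tilde\ell$ select in coordinate $k$ are nested. Their sizes differ by $|m\tilde\ell(x_ke_k)-mx_k|\le mr$, where $e_k$ is the $k$-th unit vector. Thus $|\hat\ell(x)-\tilde\ell(x)|\le2sr$.

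Rounding a general $x$ with at most $2s$ nonzero entries down to $\mathcal X$ leaves $\hat\ell$ unchanged and changes $\ell_Y$ by at most $2s/m$. The total error is at most $b+(2s+1)r+2s/m$, and Theorem~\ref{thm:ident} applies.
\end{proof}

\subsection{Proofs of supplementary results}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
(i) By \eqref{eq:diff}, $\hat T(\gamma)$ is within $4^s\eta/\tau$ of $\int\psi_\gamma(h)\,d\mu\in[0,1]$. It remains to bound this integral outside $\bigcup_{j\le p}E_{\gamma j}$.

Fix $k\in I_\gamma$. Where $\psi_\gamma(h)>0$, all $h_l$ with $l\in I_\gamma$ are positive, and
\[
\big|\log\big(y_kh_k/(y_lh_l)\big)\big|\le-\log(1-\tau)\le2\tau .
\]
A noise variable is active at one index at most, and $|I_\gamma|\ge2$. So outside the union there is an $l\in I_\gamma$ such that different latent variables $j$ and $i$ are active at $k$ and $l$. There are at most $2s(p+1)^2$ choices of $(l,j,i)$. For each choice, $\log(g_i/g_j)$ is confined to an interval of length $4\tau$, and $\psi_\gamma(h)\le h_k\le g_j$. By \eqref{eq:reg}, the total contribution is at most $8s(p+1)^2K\tau\le32sp^2K\tau$.

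(ii) Both $u(h)$ and $v(h)$ increase, each by at most $L^{-1}\sum_kh_k$, where the sum runs over the at most $2s$ indices of the test. So $\psi(h)$ changes by at most $2s/(L\tau)\le4^s\eta/\tau\le\Delta$ in $L^1(\mu)$. The sets $E_{\gamma j}$ do not change and are disjoint up to null sets.

(iii) For $\gamma=[t\alpha,t'\beta]$ we have $\psi_\gamma\le\psi_\alpha\wedge\psi_\beta$ and $E_{\gamma i}=E_{\alpha i}\cap E_{\beta i}$. This gives the first claim and, with (i), the upper bound in \eqref{eq:sandwich}.

For the lower bound we may assume that $T_j(\alpha)T_j(\beta)>0$. Then $c=u_\alpha(A_{\cdot j})$ and $c'=u_\beta(A_{\cdot j})$ lie in $(0,1]$. On $\{g_j>0\}$ define
\[
F=\1_{E_{\alpha j}}\psi_\alpha(h)/g_j\in[0,c],\qquad F'=\1_{E_{\beta j}}\psi_\beta(h)/g_j\in[0,c'].
\]
Take $\gamma=[c'\alpha,c\beta]$. On $E_{\gamma j}$ we have $c'u_\alpha(h)=cu_\beta(h)=cc'g_j$, and therefore
\[
\psi_\gamma(h)/g_j=c'F\wedge cF'\ge FF' .
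\]
For $z>0$, the level set $\{F\ge z\}$ is the intersection of $E_{\alpha j}$ with $\{(1-\tau)v_\alpha(h)\le(c-\tau z)g_j\}$. Both $h_k$ and $v_\alpha(h)$ are maxima of nonnegative multiples of the $g_i$. So this level set is either empty or of the form in \eqref{eq:pos}, and the same holds for $F'$. Integrating \eqref{eq:pos} over both levels gives
\[
T_j(\gamma)\ge\int FF'\,dP_j\ge\int F\,dP_j\int F'\,dP_j=T_j(\alpha)T_j(\beta).
\]
Rounding $c$ and $c'$ up to the grid loses at most $\Delta$ by (ii), and passing to the score loses at most $\Delta$ by (i).
\end{proof}

\end{document}
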